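# Merging Three States at a Time Can Make the Undiscounted Value of a Markov Decision Process Impossible to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction turns a Markov decision process (MDP) into a partially observable MDP whose observations are the abstract states. We ask how much merging this construction tolerates when rewards are not discounted. We show that if each abstract state contains at most three ground states, no algorithm can decide whether the best probability of reaching a goal is 1 or at most δ, for any fixed rational δ in (0,1). This holds for ordinary MDPs with known rational probabilities, a fixed transition graph and ground value 1. The number three is optimal: with at most two ground states per abstract state, the value can be computed to any accuracy. The same threshold holds for long-run average reward. We also determine which numbers occur as abstracted goal probabilities of finite rational MDPs. They are exactly the left-computably-enumerable reals in [0,1]. Each arises from an MDP with nine ground states, seven of them merged, and an action set that depends on the number.

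## 1. Introduction

Markov decision processes are the standard model of planning under uncertainty, and *state abstraction* is a standard way to make them smaller. An abstraction groups ground states together, for example the cells of one room of a building. The grouped process is usually not Markovian, because the past carries information about the position within the room.

Bai, Srivastava, and Russell (2017) restore the Markov property by treating abstract states as observations. An MDP $M$ and an abstraction $\varphi$ then define a partially observable MDP, written POMDP$(M,\varphi)$, which they solve by Monte Carlo tree search. Their model allows the discount factor $\gamma=1$, while their algorithms and loss bound use a finite planning horizon. This leaves a basic question. If the task is simply to reach a goal, can one compute a sufficient horizon, or find out how much the abstraction loses?

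For arbitrary abstractions the answer is no, because general undiscounted POMDPs cannot be approximated (Madani, Hanks, & Condon, 2003). But the designer of an abstraction chooses how much to hide. We call the largest number of ground states in one abstract state the *width* of the abstraction. Width one gives an MDP, which is solvable in polynomial time. At width three, every belief lies in one of finitely many triangles.

In this paper, we show that width three is already too much. Our contributions concern finite MDPs with rational probabilities and no discounting:

1. At width three, abstracted value 1 cannot be distinguished from value at most $\delta$, even when the ground value is 1 and only the probabilities vary (Theorem 1).
2. The abstracted values are exactly the reals in $[0,1]$ that can be computably approached from below. Nine ground states and width seven suffice for each of them (Theorem 2). Thus a single nine-state MDP can have an uncomputable abstracted value.
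3. The width in the first result cannot be lowered, because approximation is possible at width two (Theorem 3). We make no claim about running time.

Sections 2 and 3 give background and related work. Section 4 describes two constructions and an algorithm. Section 5 states and proves the theorems, and Section 6 concludes.

## 2. Background

This section fixes notation and recalls the facts about counter machines that we use.

### 2.1 MDPs and State Abstraction

**Definition 1 (Goal MDP).** *A goal MDP $M$ has a finite state space $S$, a finite action space $A$, rational transition probabilities, a start state $s_0$ and an absorbing state* goal. *The value of a policy is its probability of reaching* goal.

**Definition 2 (Abstracted Value).** *An abstraction is a map $\varphi:S\to X$ under which* goal *is alone in its class. Its width is $\max_x|\varphi^{-1}(x)|$. In POMDP$(M,\varphi)$ the agent knows $M$ and observes only $\varphi(s_t)$. The abstracted value $V_\varphi(M)$ is the supremum of the values of all policies that depend on past actions and observations.*

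Let $B_x$ be the set of distributions on $\varphi^{-1}(x)$, and let $B$ be the disjoint union of these sets. For a function $f$ on $B$, let $P_af(b)$ be the expectation of $f$ at the next belief after action $a$ is taken at belief $b$. The finite-horizon values are

$$V_0=\mathbf 1_{\rm goal},\qquad V_{j+1}=\max_a P_aV_j .$$

We use the following standard facts. On each $B_x$, the function $V_j$ is a computable maximum of finitely many linear functions with rational coefficients in $[0,1]$. The $V_j$ increase to a limit $V$. This limit satisfies $P_aV\le V$ for every $a$, and $V_\varphi(M)=V(s_0)$. Deterministic policies suffice for the supremum.

It is convenient not to normalize beliefs. The *mass vector* $w$ of a history gives, for each ground state, the probability that the history's actions produce its observations and end in that state. We write $|w|$ for the total mass. For a given action and next abstract state $x'$, the next mass vector $w'$ is a linear function of $w$.

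**Lemma 1.** *Let $U\ge0$ be defined on all reachable pairs $(x,w)$, with $U(\mathrm{goal},w)=|w|$. Suppose that for every action,*

$$U(x,w)\ \ge\ \sum_{x'}U(x',w'),$$

*where the sum runs over successors of positive mass. Then $V_\varphi(M)$ is at most the value of $U$ at the initial pair.*

*Proof.* Induction on $j$ gives $|w|\,V_j(w/|w|)\le U(x,w)$. Let $j\to\infty$. □

### 2.2 Counter Machines

A *register program* stores two counters $a,b$ in one integer $n=2^a3^b$. With $p\in\{2,3\}$, it has three kinds of instruction:

- **Multiply:** set $n\leftarrow pn$ and go to $x'$.
- **Branch:** if $p\mid n$, set $n\leftarrow n/p$ and go to $x'$; otherwise go to $x''$.
- **Halt.**

We need two classical facts (Minsky, 1967; Hopcroft & Ullman, 1979).

**(M1)** There is a fixed register program for which halting is undecidable, given an initial value $n_0$ that is a power of 2.

**(M2)** Suppose programs may also choose nondeterministically and print bits. Then every computably enumerable set of bit strings is the set of outputs of the halting runs of some program started at $n=1$.

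A real number is *left-computably-enumerable* (left-c.e.) if it is the supremum of a computable sequence of rationals. Such a number need not be computable. An example is $\sum_{j\in K}2^{-j}$, where $K\subseteq\{1,2,\dots\}$ is the halting set.

## 3. Related Work

Bai et al. (2017) bound the action-value loss of an abstraction by a horizon-dependent multiple of an aggregation error. We study the limit of unbounded horizons. A POMDP of width $k$ is also known as a mixed-observability MDP with $k$ hidden states (Ong, Png, Hsu, & Lee, 2010).

Condon and Lipton (1989), building on Freivalds (1981), proved a gap undecidability theorem for probabilistic automata. Madani et al. (2003) transferred it to planning, and Gimbert and Oualhadj (2010) proved that the value-1 problem is undecidable. We take from this work the idea of repeating an attempt that is only rarely decisive. For exact thresholds, undecidability is known with 46 states (Blondel & Canterini, 2003) and with seven states (Rote, 2025). We know of no published inapproximability construction with three hidden states, and of no published characterization of the set of values.

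Three other ingredients have precedents. Convexity is used to test equality of counters by Daviaud et al. (2018). Letting a player announce the outcome of a test, subject to a challenge, is standard in games on counters (Abdulla, Bouajjani, & d'Orso, 2003). Our potential function is modeled on the Rényi divergence of order two, whose role in hypothesis testing is classical (Csiszár, 1995). The new step is to charge the agent a small probability of failure in advance. This makes challenges effective even though the agent may restart, and it frees a hidden state for reuse.

On the positive side, approximation algorithms are known for posterior-deterministic POMDPs (Fijalkow et al., 2026) and revealing POMDPs (Asadi, Chatterjee, & Lurie, 2026). These classes restrict the dynamics rather than the width. Our width-two algorithm adapts the deflation of end components (Kelmendi, Krämer, Křetínský, & Weininger, 2018) to intervals of beliefs.

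## 4. The Main Approach

We first turn a register program into a game in which halting yields a very small gain. We then amplify that gain using three hidden states. The last two subsections describe the nine-state construction and the width-two algorithm.

### 4.1 An Audit Game

Fix the program of (M1) and an input $n_0$. A position of the game is a node together with a positive real register $n$. The nodes are:

- a *hub*, where the register is always 1;
- the instructions of the program;
- three *audit nodes* $\mathrm{aud}(D)$, one for each nonempty $D\subseteq\{2,3\}$.

An *ordinary move* has one or two branches $(c,\lambda,x')$. Such a branch has weight $c$, multiplies the register by $\lambda$, and leads to node $x'$.

| Node | Move | Branches |
|---|---|---|
| hub | run | $(1,\ n_0,\ \text{first instruction})$ |
| multiply | execute | $(1,\ p,\ x')$ |
| branch | claim $p\mid n$ | $(\frac19,\ \frac1p,\ x')$ and $(\frac89,\ \frac1p,\ \mathrm{aud}(\{2,3\}))$ |
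| branch | claim $p\nmid n$ | $(\frac19,\ 1,\ x'')$ and $(\frac89,\ 1,\ \mathrm{aud}(\{6/p\}))$ |
| $\mathrm{aud}(D)$ | divide by $p\in D$ | $(1,\ \frac1p,\ \mathrm{aud}(D))$ |

Each audit node also has a *closing move* of weight $c=1$. The halt instruction has a closing move of weight $c=26/25$. A closing move returns to the hub and scores $c\,\tau(n)$, where

$$\tau(n)=\frac{2n}{1+n^2}\le1 .$$

Equality holds only at $n=1$. After a true claim the player can divide the register down to 1 in the audit. After a false claim this is impossible.

### 4.2 Playing the Game with Three Hidden States

Fix a rational $\delta\in(0,1)$ and put $\kappa=1/(3n_0)$. The MDP has three singleton abstract states: $s_0$, goal, and an absorbing state fail. It has one abstract state called prep and one for each node of the game. Each of these contains three ground states, whose masses we write as $(g,u,v)$.

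From $s_0$, every action leads to prep with distribution proportional to $(2\delta,1,1)$. The other transitions are given by the following linear maps.

| Abstract state and action | Result |
|---|---|
| prep, *shrink* | $(\kappa g,\ u,\ \kappa^2v)$ at prep |
| prep, *commit* | $(g,\ u/2,\ u/2)$ at the hub; mass $v$ goes to fail |
| ordinary move, branch $(c,\lambda,x')$ | $(\kappa c\,g,\ \kappa^2c\lambda\,u,\ \kappa^2c\,v/\lambda)$ at $x'$ |
| closing move of weight $c$ | $(\kappa c\,g,\ \kappa^2c\frac{u+v}2,\ \kappa^2c\frac{u+v}2)$ at the hub |
| hub, *cash* | mass $g$ goes to goal; mass $u+v$ goes to fail |

By the choice of $\kappa$, the probabilities assigned to each ground state and action sum to at most 1. For moves of the game they sum to less than 1. All unassigned probability goes to $s_0$, which we call a *restart*. In particular, an action that is not listed for one of these abstract states restarts. We include one action that is listed nowhere. The branches of a move lead to different abstract states, so the agent sees which branch occurred.

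At a node of the game all three masses are positive. Define

$$n=\sqrt{u/v},\qquad \rho=\frac{g}{\sqrt{uv}},\qquad \Phi=g\rho=\frac{g^2}{\sqrt{uv}} .$$

Substitution gives

$$\text{branch }(c,\lambda,x'):\quad (n,\rho,\Phi)\mapsto(\lambda n,\ \rho/\kappa,\ c\Phi), \tag{1}$$

$$\text{closing move}:\quad (n,\rho,\Phi)\mapsto\big(1,\ \tau(n)\rho/\kappa,\ c\,\tau(n)\Phi\big). \tag{2}$$

Thus $n$ is the register, $\Phi$ records the score, and $\rho$ measures the odds of success when cashing. After $m$ shrink actions, the masses at prep are proportional to $(2\delta\kappa^m,1,\kappa^{2m})$. If *commit* then sends mass $\ell$ to fail, the hub is entered with

$$n=1,\qquad \rho=4\delta\kappa^m,\qquad \Phi=8\delta^2\ell . \tag{3}$$

The advance loss $\ell$ is what makes audits count. Without it, the agent could keep one favorable branch and restart on all others. With it, the agent must collect enough mass across the branches to outweigh $\ell$.

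### 4.3 A Nine-State MDP

The second construction hides the control state of the program as well as its counters.

An *assertion program* has integer-labeled control states, with start state $0$ and final state $f$. It has two counters $c_1,c_2\in\mathbb Z$, initially zero. Each transition $x\to x'$ adds a constant vector to the counters, asserts that one counter is zero, or prints a bit. A run is *accepting* if it leads from $0$ to $f$ and all its assertions hold.

Assertion programs can simulate the programs of (M2). First set $c_1=1$, and represent the register $n$ by $(c_1,c_2)=(n,0)$. To execute a multiply or branch instruction, guess $r\in\{0,\dots,5\}$ as the value of $n\bmod6$. The guess determines the next instruction and the multiplier $\lambda$, and both $6\lambda$ and $\lambda r$ are integers. Then proceed as follows:

1. Add $(-r,0)$, add $(-6,6\lambda)$ any number of times, and assert $c_1=0$.
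2. Add $(0,\lambda r)$, add $(1,-1)$ any number of times, and assert $c_2=0$.

The assertions can hold only for the correct guess, and they force the result $(\lambda n,0)$. At a halt instruction, decrement $c_1$ any number of times and assert $c_1=0$. Hence every computably enumerable set of strings is the output set of an assertion program whose accepting runs end with both counters zero.

Given such a program, a rational $\eta>0$ and an integer $N\ge2$, we build an MDP. It has absorbing states goal and fail, a start state wait, and six working states with masses $(y_0,y_1,w_0,w_1,w_2,w_3)$. The abstraction merges wait with the working states. Put $Y=y_0+y_1$ and

$$c_i=\log_{N^4}(w_i/w_0)\qquad(i=1,2,3).$$

Here $c_3$ represents the control state. We use three nonnegative linear operations:

- $\mathrm{Shift}_i(z)$ multiplies $w_i$ by $N^{3z}$ and the other three $w_j$ by $N^{-z}$. It adds $z$ to $c_i$ and preserves the other $c_j$ and the product $w_0w_1w_2w_3$.
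- $\mathrm{Test}_i$ replaces both $w_0$ and $w_i$ by their average.
- $\mathrm{Print}(d)$ replaces $y_1$ by $(y_1+dY)/2$ and $y_0$ by $(y_0+(1-d)Y)/2$.

There is one action for each transition $x\to x'$. It applies $\mathrm{Shift}_3(-x)$, $\mathrm{Test}_3$ and $\mathrm{Shift}_3(x')$, followed by the shifts, test or print of that transition. The action *cash* applies $\mathrm{Shift}_3(-f)$ and $\mathrm{Test}_3$, then sends $y_1$ to goal and the other five masses to fail.

We multiply all these maps by one positive rational, small enough to make them substochastic. Unassigned probability goes to wait, and these actions leave wait unchanged. A final action, *begin*, sends each of the seven merged states to the distribution on working states proportional to $(1,0,\eta,\eta,\eta,\eta)$.

### 4.4 Upper Bounds at Width Two

At width at most two, each $B_x$ is a point or a copy of $[0,1]$. The functions $V_j$ and $V$ are convex and 1-Lipschitz on it.

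A *region* $I$ consists of one closed interval $I_x\subseteq B_x$ for each $x$. The intervals may be empty, and $I_{\rm goal}$ must be empty. An *exit* of $I$ is a pair $(e,a)$, where $e$ is an endpoint of some $I_x$ and action $a$ at $e$ leads outside $I$ with positive probability. A region has finitely many exits. Define

$$\mathrm{out}_I(W)=\max_{\text{exits }(e,a)}P_aW(e),$$

with value 0 if there are no exits.

**Algorithm 1** (input: $M$, $\varphi$ and a rational $\varepsilon>0$). Start with $W_0=1$. For $b\in B_x$, let

$$W_{j+1}(b)=\min\Big\{W_j(b),\ \inf_{I:\,I_x\ne\emptyset}\big[\mathrm{out}_I(W_j)+\mathrm{dist}(b,I_x)\big]\Big\}. \tag{4}$$

Return $V_j(s_0)$ at the first $j$ for which $W_j(s_0)-V_j(s_0)<\varepsilon$.

## 5. Theoretical Results

We analyze the two constructions and then the algorithm.

### 5.1 Inapproximability at Width Three

**Lemma 2.** *The audit game has the following properties.*

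*(a) If the program does not halt on $n_0$, there is a function $F\ge0$ on positions with $F(\mathrm{hub},1)=1$ such that*

$$F(x,n)\ge\sum_{(c,\lambda,x')}c\,F(x',\lambda n)\quad\text{and}\quad F(x,n)\ge c\,\tau(n)$$

*for every ordinary move and every closing move at $x$, respectively.*

*(b) If the program halts on $n_0$, there is a finite strategy tree from the hub in which every path ends with a closing move at $n=1$. The products of the weights along its paths sum to some $\sigma>1$.*

*Proof.* (a) Let $G(n)=1+4/(25n^2)$. At an instruction, put $F(x,n)=1$ if $(x,n)$ occurs in the true run of the program, and $F(x,n)=G(n)$ otherwise. At an audit node, put

$$F(\mathrm{aud}(D),n)=\sup_d\tau(n/d),$$

where $d$ ranges over positive integers whose prime factors lie in $D$. The required inequalities at audit nodes and at the hub are immediate. Also, $F\le1$ at audit nodes and $F\le G$ at instructions.

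We first check that at every instruction, the right-hand side for every move is at most $G(n)$. For a multiply move, $G(pn)\le G(n)$. For either claim, the right-hand side is at most

$$\tfrac19G(n/3)+\tfrac89=G(n). \tag{5}$$

At the halt instruction, $\frac{26}{25}\tau(n)\le G(n)$, because $G(n)\ge\frac{26}{25}$ for $n\le2$ and $\tau(n)\le\frac45$ for $n\ge2$. This settles all positions outside the true run.

Now let $(x,n)$ lie on the true run. Then $n$ is a positive integer and $x$ is not the halt instruction. A truthful move has right-hand side at most 1.

After a false claim, every register value reachable in the audit has the form $n/d$ for a positive integer $d\ne n$. Indeed, exactly one of $n$ and $d$ is divisible by $p$. Write $t=|n-d|\ge1$. Since $d\le n+t\le2nt$,

$$1-\tau(n/d)=\frac{t^2}{n^2+d^2}\ge\frac1{5n^2}.$$

Including this loss in (5), the right-hand side is at most

$$1+\frac4{25n^2}-\frac8{45n^2}<1 .$$

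(b) Make only true claims. In each audit, divide the register down to 1 and close. On reaching the halt instruction, close as well.

For this last closing move to occur at $n=1$, we take the program of (M1) to clear both counters before it halts. Adding two branch instructions achieves this and does not affect halting. The resulting tree is finite. The weights of each ordinary move sum to 1. The path to the halt instruction has positive weight and receives the extra factor $26/25$. Hence $\sigma>1$. □

**Theorem 1.** *There are a fixed state space, action space, transition graph and abstraction $\varphi$ of width three with the following property. For every rational $\delta\in(0,1)$, no algorithm that is given the rational transition probabilities of a goal MDP $M$ on this graph can distinguish $V_\varphi(M)=1$ from $V_\varphi(M)\le\delta$. This holds even when the fully observed value of $M$ is 1.*

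*Proof.* We use the MDP of Section 4.2. It is computable from $n_0$ and $\delta$, and its transition graph depends on neither. An agent that sees the ground state can restart until it is in the first state of prep, then commit and cash. So the fully observed value is 1. By (M1), it remains to treat the following two cases.

*Case 1: the program does not halt.* Take $F$ from Lemma 2(a). Define $\Psi=0$ at $s_0$ and prep, and

$$\Psi(x,w)=\frac{F(x,n)\,\Phi}{8\delta}$$

at nodes of the game. Let $U=\delta|w|+\Psi$ at all these abstract states. Let $U=|w|$ at goal and $U=0$ at fail.

Total mass is conserved. Hence the hypothesis of Lemma 1 follows if every action satisfies

$$\Psi\ \ge\ \sum\Psi'+(1-\delta)\,(\text{mass sent to goal})-\delta\,(\text{mass sent to fail}), \tag{6}$$

where the sum is over nonterminal successors.

For actions at $s_0$, for *shrink* and for unlisted actions, the right-hand side is zero. For moves of the game, (6) follows from (1), (2) and Lemma 2(a). For *commit*, (3) shows that the right-hand side is $\delta\ell-\delta\ell=0$. At the hub we always have $u=v$, so (6) for *cash* follows from

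$$\frac{g^2}{8\delta u}+2\delta u\ \ge\ g .$$

Lemma 1 now gives $V_\varphi(M)\le\delta$.

*Case 2: the program halts.* Call one traversal of the tree in Lemma 2(b) a *round*, and let $L$ bound the number of moves in a round. Fix $R\ge4$ and a positive integer $m$. An *attempt* starts at $s_0$, shrinks $m$ times, and commits. It then plays rounds until it is at the hub with $\rho\ge R$, and cashes. A restart ends the attempt early.

Every closing move in an attempt occurs at $n=1$. By (1) and (2), each move of the game therefore multiplies $\rho$ by exactly $1/\kappa$. So an attempt has bounded length. By (3), every history that reaches *cash* has played at least $J=\lfloor m/L\rfloor$ rounds, and it cashes with

$$R\le\rho<R\kappa^{-L}.$$

A round replaces a history of potential $\Phi$ by histories whose potentials sum to $\sigma\Phi$. The first $J$ rounds multiply the total potential by $\sigma^J$, and later rounds only increase it. Hence the potentials of the histories that cash sum to at least $8\delta^2\ell\sigma^J$.

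Let $p_+$ and $p_-$ be the probabilities that an attempt ends at goal and at fail. A history that cashes sends mass $g=\Phi/\rho$ to goal and mass $2g/\rho$ to fail. Therefore

$$p_+\ge\frac{8\delta^2\ell\,\sigma^J\kappa^L}{R},\qquad p_-\le\ell+\frac{2p_+}{R},$$

and so

$$\frac{p_-}{p_+}\le\frac{R}{8\delta^2\kappa^L\sigma^J}+\frac2R .$$

Restarts are observed, so the agent can repeat attempts until one is decisive. This policy has value $p_+/(p_++p_-)$. Letting first $m$ and then $R$ tend to infinity gives $V_\varphi(M)=1$. □

**Corollary 1.** *Fix $\varepsilon<1/2$. No algorithm produces any of the following for all goal MDPs with abstractions of width three:*

1. *a rational number within $\varepsilon$ of $V_\varphi(M)$;*
2. *a finite horizon, or a rational discount factor below 1, whose optimal abstracted value is within $\varepsilon$ of $V_\varphi(M)$;*
3. *an $\varepsilon$-optimal finite-state controller with rational parameters.*

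*This includes randomized algorithms that succeed with probability greater than $1/2$. The optimal long-run average reward at width three, with rewards in $[0,1]$, cannot be approximated within $\varepsilon$ either.*

*Proof.* Choose $\delta<1-2\varepsilon$. The first output separates the two cases of Theorem 1. So do the other two, because finite-horizon values, discounted values and controller values are computable to any accuracy. A randomized procedure can be made deterministic by enumerating coin sequences until one answer has accumulated probability above $1/2$. For average reward, give reward 1 at goal and 0 elsewhere. The limiting optimal average is then $V_\varphi(M)$. □

### 5.2 The Set of Abstracted Values

**Theorem 2.** *For $\omega\in[0,1]$, the following are equivalent:*

1. *$\omega$ is left-c.e.;*
2. *$\omega=V_\varphi(M)$ for some goal MDP $M$ and abstraction $\varphi$;*
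3. *$\omega=V_\varphi(M)$ for some goal MDP with nine states and an abstraction that merges seven of them.*

*The number of actions may depend on $\omega$.*

*Proof.* Clearly 3 implies 2. Also 2 implies 1, since $V_\varphi(M)=\sup_jV_j(s_0)$. We prove that 1 implies 3. The cases $\omega=0$ and $\omega=1$ are trivial, so let $0<\omega<1$.

Choose a rational $\eta>0$ with $\omega'=(1+4\eta)\omega\le1$, and an integer $N\ge2$ with $2\eta N\omega\ge1$. For a string $d_1\dots d_m$, let $q$ be the binary fraction $0.d_m\dots d_1$. The strings with $q<\omega'$ form a computably enumerable set, and their fractions have supremum $\omega'$. Apply the construction of Section 4.3 to an assertion program with this output set.

The observation is constant until absorption, so a deterministic policy is an action sequence. We claim that every *cash* action sends to goal at most a fraction $\omega$ of the mass that it absorbs.

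A *cash* action absorbs mass only if a *begin* has occurred since the start or the previous *cash*. Consider the actions since the last *begin*, and define

$$\Gamma=\frac{(w_0w_1w_2w_3)^{1/4}}{Y}.$$

Initially $\Gamma=\eta$. Shifts, prints and common scaling preserve $\Gamma$. The operation $\mathrm{Test}_i$ multiplies $\Gamma^4$ by

$$\frac{(w_0+w_i)^2}{4w_0w_i}\ge1 .$$

Suppose that every $\mathrm{Test}_i$, including the one in *cash*, is applied with $c_i=0$. Then tests change nothing, and the actions form an accepting run. All four $w_i$ end equal to $\eta Y$. Printing $d$ maps $y_1/Y$ to $(y_1/Y+d)/2$, so finally $y_1/Y$ is the fraction $q$ of the printed string. The share sent to goal is $q/(1+4\eta)<\omega$.

Otherwise, consider the first test applied with $c_i\ne0$. At that moment $c_i$ is an integer, so $w_0$ and $w_i$ differ by a factor of at least $N^4$. The test multiplies $\Gamma$ by at least $(N^4/4)^{1/4}\ge N/2$, and $\Gamma$ never decreases afterwards. By the inequality of arithmetic and geometric means, the mass sent to fail is at least $4\Gamma Y\ge2\eta NY$. The mass sent to goal is at most $Y$. Its share is therefore at most $1/(2\eta N)\le\omega$.

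This proves the claim. The total absorbed mass is at most 1, so $V_\varphi(M)\le\omega$.

Conversely, fix an accepting run with fraction $q$, and repeat forever the sequence consisting of *begin*, this run, and *cash*. Each repetition absorbs the same positive fraction of the remaining mass. The policy therefore has value $q/(1+4\eta)$. The supremum over accepting runs is $\omega$. □

### 5.3 Approximability at Width Two

For the statement about average reward, consider a finite rational MDP with rational rewards in $[0,1]$. Let $\bar V_j(b)$ be the optimal expected mean reward over $j$ steps in the abstracted POMDP. We use two published results that hold for every finite POMDP.

**(A1)** The limit $\bar V(b)=\lim_j\bar V_j(b)$ exists at every belief (Rosenberg, Solan, & Vieille, 2002).

**(A2)** At each initial belief, $\bar V$ is the supremum of the long-run average rewards of deterministic finite-memory policies (Venel & Ziliotto, 2016; Chatterjee, Saona, & Ziliotto, 2022).

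**Theorem 3.** *For goal MDPs with abstractions of width at most two, Algorithm 1 is effective, terminates, and returns $V_\varphi(M)$ to within $\varepsilon$. For finite rational MDPs with rational rewards in $[0,1]$ and abstractions of width at most two, $\bar V(s_0)$ is also computable to any given accuracy.*

*Proof.* A region is described by a list of its nonempty intervals and at most $2|X|$ real numbers. Belief updates are rational functions. By induction, each $W_j$ therefore has a computable first-order definition over the ordered field of reals. The stopping test is then decidable (Tarski, 1951).

*The $W_j$ are upper bounds.* Fix a region $I$ and put $c=\mathrm{out}_I(V)$. We show by induction that $V_j\le c$ on $I$. This holds for $j=0$, since $I$ excludes the goal. Assume it for $j$, and let $e$ be an endpoint. If $(e,a)$ is not an exit, then $P_aV_j(e)\le c$ by the induction hypothesis. If it is an exit, then $P_aV_j(e)\le P_aV(e)\le c$. So $V_{j+1}\le c$ at all endpoints, and convexity extends this to $I$.

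Hence $V\le\mathrm{out}_I(V)$ on $I$. Since $V$ is 1-Lipschitz, induction using (4) gives $W_j\ge V$ for every $j$.

*The bounds converge.* The $W_j$ are 1-Lipschitz and decrease, so they have a 1-Lipschitz limit $W\ge V$. A fixed region has finitely many exits, each with finitely many successors. Passing to the limit in (4) therefore gives

$$W\le\mathrm{out}_I(W)\quad\text{on every region }I. \tag{7}$$

Suppose that $\mu=\max(W-V)>0$, and let $Z$ be the compact set where this maximum is attained. Let $\nu=\max_ZV$ and $Z_0=\{b\in Z:V(b)=\nu\}$. The set $Z_0$ is compact and nonempty, it excludes the goal, and $W=\nu+\mu$ on it. For $b\in Z_0$ and any action $a$,

$$P_aW(b)=P_aV(b)+P_a(W-V)(b)\le\nu+\mu .$$

Equality requires that all successors lie in $Z$ and that $P_aV(b)=\nu$. By the choice of $\nu$, all successors must then lie in $Z_0$.

Let $I_x$ be the convex hull of $Z_0\cap B_x$. The endpoints of this region lie in $Z_0$, so every exit $(e,a)$ satisfies $P_aW(e)<\nu+\mu$. There are finitely many exits and $\nu+\mu>0$. Hence $\mathrm{out}_I(W)<\nu+\mu$, contradicting (7). Thus $W=V$, and the algorithm terminates with a correct answer.

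*Average reward.* Each deterministic finite-memory policy induces a finite rational Markov chain, whose average reward is computable. By (A2), enumerating these policies gives lower bounds with supremum $\bar V(s_0)$.

For upper bounds we follow the idea of an inf–sup formula of Renault (2011). Fix $j$, and add two new absorbing singleton states, goal and fail. For each deterministic $j$-step policy $\pi$ of the POMDP, add a stopping action. From ground state $s$, this action reaches goal with probability equal to the expected mean reward of $\pi$ from $s$, and otherwise reaches fail. The resulting goal MDP has width at most two, so its value $S_j(s_0)$ can be approximated by Algorithm 1.

We have $S_j\ge\bar V_j$, and $P_aS_j\le S_j$ for each original action. Under any policy, every block of $j$ consecutive steps thus has expected mean reward at most $S_j(s_0)$. Hence $\bar V(s_0)\le S_j(s_0)$.

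In the other direction, $(i+1)\bar V_{i+1}\ge iP_a\bar V_i$ implies $P_a\bar V\le\bar V$. Apply Lemma 1 with $U=|w|\big(\bar V(w/|w|)+\|\bar V_j-\bar V\|_\infty\big)$ at the original abstract states and $U=0$ at fail. This gives

$$S_j(s_0)\le\bar V(s_0)+\|\bar V_j-\bar V\|_\infty .$$

The $\bar V_j$ are 1-Lipschitz, so the convergence in (A1) is uniform. Therefore $\inf_jS_j(s_0)=\bar V(s_0)$. Compute upper and lower bounds in parallel until they are within the required accuracy. □

Convexity reduces a region to its extreme points, and the proof needs these to be finite in number. In the construction of Theorem 1, the beliefs at prep lie on the conic $g^2=4\delta^2uv$, and all of them are extreme points of their convex hull.

## 6. Conclusion

Treating an abstraction as a POMDP restores the Markov property, but without discounting it can destroy computability. For goal probability and long-run average reward, approximation is always possible at width two and impossible in general at width three. In particular, no planner can compute a sufficient finite horizon for all goal MDPs with abstractions of width three. With nine ground states, seven of them merged, the abstracted goal probability can be any left-c.e. real in $[0,1]$.

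These results do not affect planning with a given finite horizon or discount factor below 1, where values remain approximable. We leave open the complexity of the width-two problem, the least number of ground states in Theorem 2, and whether a single instance of width three can have an uncomputable value.
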